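\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\dg}{\g\delta_{\rm gain}}
\newcommand{\db}{\g\delta_{\rm bias}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf On the complexity of \\ piecewise affine output-error identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise affine (PWA) models with a fixed order and a fixed number of modes can be fitted exactly in polynomial time when their regressors are measured. This paper studies the output-error problem, in which the model is simulated from the input, as is appropriate for measurement noise. We determine its complexity for every fixed model structure. The problem is polynomial if the model has a single mode or no output feedback, and NP-complete in all other cases, starting with first-order models with two modes. It is NP-hard even to tell an exponentially small mean squared error from a constant one. Moreover, if one-way functions exist, there are stable first-order systems with a single unknown parameter that least squares learns from noisy data, but for which no polynomial-time method, whatever model it uses, beats a constant prediction. On the positive side, for reachable models that are stable under arbitrary switching, we compute the global optimum in expected polynomial time when the input is dithered. The dither cannot be dispensed with.
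\end{abstract}

\section{Introduction}

Identifying a piecewise affine (PWA) system means estimating several affine submodels together with the rule that selects among them. Most methods use the autoregressive form with external input (ARX), in which the regressors contain measured past outputs \cite{Paoletti07,Garulli12}. Global optimality was first obtained in this setting by mixed-integer programming \cite{Roll04}. Lauer \cite{Lauer15} then proved that minimizing the error is NP-hard when the dimension is part of the instance, but polynomial in the number of data when the dimension and the number of modes are fixed and the data are in general position. Similar results hold for switching regression \cite{Lauer16} and for regions of a prescribed shape \cite{Berger23}. The algorithm of \cite{Lauer15} relies on the fact that a given set of points has few linear classifications, and that paper concludes that the dimension is the main source of difficulty.

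The ARX form describes a disturbance that enters the system equation. When white Gaussian noise enters at the sensor instead, maximum likelihood minimizes the \emph{output error}, that is, the distance between the measurements and a simulation of the model \cite{Ljung99}. Local methods for PWA output-error models were proposed in \cite{Rosenqvist05,Canty12}. Ribeiro et al.\ \cite{Ribeiro20} showed that the Lipschitz constant of such a cost can grow exponentially with the length of the record. This explains why local search can fail, but it is not a lower bound for all algorithms. A fixed model structure has a constant number of real unknowns, so one could still hope for an enumeration in the spirit of \cite{Lauer15}.

The closest hardness results do not decide this question, because they let the model grow with the instance. The dimension grows in \cite{Lauer15}, the number of neurons grows in \cite{Froese23}, and the number of pieces grows in the reachability problems of \cite{Bazille16}. The recent results on a single autoregressive neuron \cite{Magen26} use a polynomially growing dimension. Fixed recurrent networks and planar PWA maps can simulate Turing machines \cite{Siegelmann95,Koiran94}, but they have several states, many pieces and prescribed coefficients. A lower bound for identification must instead exclude every model of the given structure. To our knowledge, the complexity of the output-error problem has remained open even for first-order models with two modes.

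\paragraph*{Contribution}
The problem is stated in Sect.~\ref{sec:problem}. Section~\ref{sec:NPhard} proves that it is NP-hard, even up to a constant additive error, for \emph{every} fixed structure with at least two modes and one past output. All other structures are polynomial. Thus, the tractability in fixed dimension found in \cite{Lauer15} is lost as soon as the regressors depend on the model. Section~\ref{sec:predict} shows that neither a well-specified model nor a different criterion or model class removes the obstacle: under the existence of one-way functions, prediction itself is hard. Section~\ref{sec:exact} extends the enumeration of \cite{Lauer15} to output-error models, under a stability condition and with a randomly perturbed input.

The main idea is that the simulation error of a slightly wrong model, while still too small to be seen in the output, can be made to run an arbitrary computation on the parameter error. Several ingredients are borrowed. Reading the digits of a single weight is used in \cite{Koiran98} to bound VC dimensions. Evaluating circuits by conditional subtractions follows \cite{Karloff89}, and the link between pseudorandom functions and learning is classical \cite{GGM86}. The product of the submodel equations comes from \cite{Vidal03}. Random perturbations are the basis of smoothed analysis \cite{Spielman04} and were applied to PWA systems, with an optimization oracle, in \cite{Block23}.

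\paragraph*{Notations}
We write $\overline{\g x}=[\g x^T,1]^T$. Ties in an argmax go to the smallest index. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on the model structure (and, in Sect.~\ref{sec:exact}, on the model set). A number is dyadic if it is an integer times a power of $2$. Throughout,
$$
 \phi(s)=\max(s/4,\,-2s).
$$

\section{Problem formulation}
\label{sec:problem}

A \emph{structure} $(n,n_y,n_u)$ consists of a number of modes and two orders, and we set $d=n_y+n_u+1$. As in \cite{Lauer15}, the mode is selected by a classifier from the set $\H$ of functions $h(\g x)=\operatorname{argmax}_{1\le j\le n}\g h_j^T\overline{\g x}$. A model $\g\theta$ consists of $h\in\H$, vectors $\g w_1,\dots,\g w_n\in\R^{d+1}$ and initial values $z_0,\dots,z_{1-n_y}$. Given an input with $u_t=0$ for $t\le0$, it produces
\begin{equation}\label{eq:model}
 z_t=\g w_{h(\g x_t)}^T\overline{\g x}_t,\qquad
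 \g x_t=[z_{t-1},\dots,z_{t-n_y},u_t,\dots,u_{t-n_u}]^T .
\end{equation}
The only difference from the ARX setting is that $\g x_t$ contains simulated outputs in place of measured ones.

\begin{problem}[PWA output-error identification]\label{pb:OE}
Given rational data $\{(u_t,y_t)\}_{t=1}^N$, compute
$$
 J^*=\inf_{\g\theta}J(\g\theta),\qquad J(\g\theta)=\frac1N\sum_{t=1}^N(y_t-z_t)^2,
$$
and a minimizer if there is one. The decision form asks whether some model satisfies $J(\g\theta)\le\epsilon$ for a given rational $\epsilon$.
\end{problem}

The structure is fixed and is not part of the instance. Time is measured on a Turing machine, and exact solutions are represented by real algebraic numbers. The lower bounds also hold for rational parameters, since the good models that we construct are rational.

\section{NP-hardness}
\label{sec:NPhard}

\begin{theorem}\label{thm:NPhard}
Fix any structure with $n\ge2$ and $n_y\ge1$. There is a constant $c>0$ such that it is NP-hard to distinguish data with $J^*\le2^{-cN}$ from data with $J^*\ge c$, even when all signals are bounded by $1/c$. If the signals must also be integers, the same holds with $1/(cN)$ in place of $2^{-cN}$.
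\end{theorem}

The following classification is completed in Sect.~\ref{sec:enum}.

\begin{corollary}\label{cor:dichotomy}
For a fixed structure, Problem~\ref{pb:OE} is solvable in polynomial time if $n=1$ or $n_y=0$. In every other case its decision form is strongly NP-complete.
\end{corollary}

We reduce from the following NP-complete problem \cite{Garey79}.

\begin{problem}[Partition]\label{pb:partition}
Given positive integers $\sigma_1,\dots,\sigma_k$, decide whether $\sum_i\pm\sigma_i=0$ for some choice of signs.
\end{problem}

The proof has four ingredients. Section~\ref{sec:programs} expresses Partition through programs that act on one real number. Section~\ref{sec:loops} runs such programs on the simulation error of a model close to a reference model. Section~\ref{sec:tests} makes their results visible in the output. Section~\ref{sec:calib} forces every good model to be close to the reference.

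\subsection{Programs on one real number}
\label{sec:programs}

A \emph{program} is a composition of the four instructions
$$
 s\mapsto-2s,\qquad s\mapsto-s/2,\qquad s\mapsto s+1,\qquad s\mapsto\phi(s),
$$
and its length is the number of instructions. Each instruction is $2$-Lipschitz. Every integer has an expansion $\sum_{i=0}^b m_i(-2)^i$ with $m_i\in\{0,1\}$. To add it, add $m_i$ and multiply by $-1/2$ for $i=0,\dots,b$, and then multiply by $(-2)^{b+1}$. By rescaling, any dyadic number with $b$ bits can be added by a program of length $O(b)$.

\begin{proposition}\label{prop:programs}
From an instance of Problem~\ref{pb:partition}, one can compute in polynomial time two programs $P_1,P_2$ with the following properties.
\begin{itemize}
\item[(a)] If the answer is yes, then $P_1(x)=P_2(x)=0$ for some rational $x\in[-1,1]$.
\item[(b)] If $|P_1(x)|\le2$ and $|P_2(x)|\le2$ for some real $x$, then the answer is yes.
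\end{itemize}
\end{proposition}
\begin{proof}
For $\g\lambda\in\{4,-32\}^{2k}$, let $\Lambda_i=\lambda_1\cdots\lambda_i$ and $\Lambda_0=1$. With $\pi=-128$, define
$$
 E(\g\lambda)=\sum_{i=1}^kM^i(\Lambda_{2i}-\pi^i)+\sum_{i=1}^k\sigma_i\pi^{k-i}(\Lambda_{2i-1}+14\pi^{i-1}).
$$
Here $M$ is an integer of polynomial bit size that exceeds, for all $\g\lambda$, the absolute values of the second sum and of all the differences $\Lambda_{2i}-\pi^i$. Successive reductions modulo $M$ show that $E=0$ if and only if all these quantities vanish. The differences vanish exactly when each pair $(\lambda_{2i-1},\lambda_{2i})$ is $(4,-32)$ or $(-32,4)$. The second sum is then $18\pi^{k-1}\sum_i\pm\sigma_i$, with the signs given by the orders of the pairs. Hence $E$ has a zero if and only if the answer is yes. Write $E=\sum_{i=0}^{2k}p_i\Lambda_i$ with integers $p_i$.

Let $T(s)=16\phi(s)-2$, whose branches have slopes $4$ and $-32$. Each point of $[-1,1]$ has one preimage on each branch, and both satisfy $1/32\le|s|\le1$. Let $\omega$ be the least power of $4$ above $8\cdot32^{2k+1}(1+\sum_i|p_i|)$. Set $P_1(x)=\omega T^{2k}(x)$ and $P_2(x)=\omega s_0$, where
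$$
 s_{2k}=x+8p_{2k}/\omega,\qquad s_{i-1}=T(s_i)+8p_{i-1}/\omega .
$$
If $|P_1(x)|\le2$, the points $x,T(x),\dots,T^{2k-1}(x)$ are at distance at least $1/32$ from $0$. The perturbed iterates differ from them by less than $1/32$, so they use the same branches. If $\lambda_i$ is the slope used at $s_i$, then
$$
 P_2(x)-P_1(x)=8E(\g\lambda).
$$
Since $E$ is an integer, this proves (b). For (a), choose a zero of $E$ and pull $0$ back along the corresponding branches of $T$.
\end{proof}

\subsection{Running a program on the simulation error}
\label{sec:loops}

Put $D=n_y$, $m=n_u$ and $v_t=u_{t-m}$, so that $\g x_t$ consists of $z_{t-1},\dots,z_{t-D}$ and $v_t,\dots,v_{t+m}$. The essential case is $D=1$, $m=0$, $n=2$, and the reader may keep it in mind. Fix a convex PWA function $\Phi$ with $n$ pieces and rational coefficients, equal to $\phi$ on $(-\infty,20]$, whose other slopes lie in $(1/4,1/2]$. The \emph{reference model} is $z_t=\Phi(z_{t-D})+v_t$. We label its modes so that modes $1$ and $2$ have the slopes $a_1=1/4$ and $a_2=-2$.

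Any sequence $(r_t)$ with $r_t=0$ for $t\le m$ is a trajectory of the reference model, for the input $v_t=r_t-\Phi(r_{t-D})$. We specify inputs in this way, and denote the corresponding regressors by $\g x^r_t$. Multiples of $D$ are called \emph{main} times and the others \emph{side} times. A \emph{period} consists of $D$ consecutive times ending with a main time.

For another model, let $\g\delta=(\g\delta_1,\g\delta_2)$ be the deviation of $(\g w_1,\g w_2)$ from the reference values. The entries of $\g\delta_j$ are $\alpha_{j,i}$ for $z_{t-i}$, $\beta_{j,i}$ for $v_{t+i}$, and $\gamma_j$ for the constant term. The model is \emph{regular} if, on the box $\|\g x_t\|_\infty\le12$, it uses only modes $1$ and $2$, with mode $1$ whenever $z_{t-D}\ge1/32$ and mode $2$ whenever $z_{t-D}\le-1/32$. The good fits in the reduction will be achieved by the regular models
\begin{equation}\label{eq:good}
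 z_t=(1+\eta)\,\Phi(z_{t-D})+v_t+\xi ,
\end{equation}
whose deviation we write as $\eta\dg+\xi\db$. For small $\eta$, these models are stable in the bounded-input bounded-output sense, because $\Phi$ is nonnegative and contracts on $[0,\infty)$.

Let $e_t=z_t-r_t$ and $\|\g\delta\|\le\Delta$. If the model uses a mode $j\in\{1,2\}$ for which $\Phi(r_{t-D})=a_jr_{t-D}$, then
\begin{equation}\label{eq:error}
 e_t=a_je_{t-D}+\g\delta_j^T\overline{\g x}^r_t+O\Big(\Delta\max_{1\le i\le D}|e_{t-i}|\Big).
\end{equation}
Dropping the last term gives the \emph{first-order dynamics}. We call the error at main times the \emph{register}.

A \emph{loop} is a finite sequence of periods with values $r_t\in\{\pm1,\pm3\}$ that begins and ends with $m+2$ periods equal to $3$. It is \emph{simple} if all its side values equal $3$. The padding ensures that the regressors $\g x_t^r$ at the main times of a loop do not depend on the neighboring loops. To first order, a loop therefore acts on the register as
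\begin{equation}\label{eq:loop}
 e\mapsto\lambda e+\sum_{t\text{ main}}\Lambda_t\,\g\delta_{j_t}^T\overline{\g x}_t^r .
\end{equation}
Here $j_t$ is determined by the sign of $r_{t-D}$, the slope $\lambda$ is the product of the $a_{j_t}$ over the main times of the loop, and $\Lambda_t$ is the same product over the main times after $t$. All these products are integer powers of $-2$.

Let $\Gamma$ be the set of linear forms $g$ such that some loop acts as the translation $e\mapsto e+g(\g\delta)$. Let
$$
 \mathcal N=\{\g\delta:\ \gamma_2=0,\ \beta_{2,0}=0,\ \beta_{2,i}=0\text{ for }i\ge D\}.
$$
This subspace contains $\dg$. We shall see that any good model can be brought into it by a change of variables.

\begin{proposition}\label{prop:loops}
\begin{itemize}
\item[(a)] The maps \eqref{eq:loop} of all loops form a group, and so do those of simple loops. For a fixed $g\in\Gamma$, translation by $\pm4^kg$ is obtained by placing a fixed loop between $O(k)$ fixed simple loops.
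\item[(b)] There are simple loops that act as $e\mapsto-2e$, $e\mapsto-e/2$ and $e\mapsto e+\eta$ when $\g\delta=\eta\dg$.
\item[(c)] There are $g_1,\dots,g_q\in\Gamma$ whose common kernel in $\mathcal N$ is the line $\R\dg$. Moreover, $g_1$ comes from a simple loop and $g_1(\db)\ne0$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Inserting a main value $-1$ or $3$ multiplies the slope by $-2$ or $1/4$. Hence simple loops realize every power of $-2$ as a slope. Take two of them, $A$ and $A'$, with slopes $-2$ and $-1/2$, and let $g_0$ be the offset of the translation $AA'$. Placing a translation by $g$ between $A$ and $A'$ gives a translation by $g_0-2g$. Taking $g=g_0$ shows that $-g_0\in\Gamma$. As $\Gamma$ is closed under addition, it contains $-2g$ and $-g$ for each of its elements $g$. Any loop becomes a translation when composed with a loop of reciprocal slope, so it is invertible. The argument also works within simple loops. Finally, conjugation by $A^k$ multiplies a translation by $(-2)^k$. In particular, $\Gamma$ is closed under multiplication by dyadic numbers.

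(b) By (a), the offsets of two loops with the same slope differ by an element of $\Gamma$. For $\g\delta=\dg$, we have $\g\delta_j^T\overline{\g x}^r_t=\phi(r_{t-D})$, so all offsets are dyadic. Changing one main value from $1$ to $3$ changes the offset by some $\Lambda_t/2$. After rescaling, we get a simple translation $g^\circ$ with $g^\circ(\dg)=1$ and $g^\circ(\db)=0$. Its dyadic multiples cancel the offsets of $A$ and $A'$.

(c) Consider a simple loop of slope $1$ whose main values are a run of $3$'s, an even number of $-1$'s and another run of $3$'s. The sum $S$ of the $\Lambda_t$ over its steps in mode $1$ is positive. For $\g\delta=\db$, the variable $e-1/3$ is multiplied by $-2$ in mode $2$, and is divided by $4$ and increased by $3/4$ in mode $1$. Hence the offset of this loop at $\db$ is $3S/4\neq0$.

We claim that any $\g\delta\in\mathcal N$ annihilated by $\Gamma$ is zero. Take a long loop and fix the signs of its values. The offset is then affine in each $r_s$, and the slope does not depend on $|r_s|$. So the coefficient of $r_s$ vanishes for every $s$ away from the ends. The value $r_s$ enters the regressor of the first main time $t>s$, as well as $v_s$ and $v_{s+D}$. This gives
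\begin{equation}\label{eq:coef}
 \Lambda_t\alpha_{j_t,t-s}+B_s-a_{j_{s+D}}B_{s+D}=0,\qquad
 B_s=\sum_{t'\text{ main}}\Lambda_{t'}\beta_{j_{t'},s-t'},
\end{equation}
where $\beta_{j,i}=0$ for $i\notin[0,m]$. These equations hold for all choices of signs.

If $s$ is a side time, changing the sign of $r_s$ changes only $a_{j_{s+D}}$. Hence $B$ vanishes at all side times away from the ends, and then $\alpha_{j,i}=0$ for $i<D$.

Next, put all main times in the middle of the loop in mode $2$. Since $\g\delta\in\mathcal N$, the equations $B_s=0$ give $\beta_{2,i}=0$ for $0<i<D$, and so for all $i$. Then \eqref{eq:coef} at a main time gives $\alpha_{2,D}=0$.

Now switch exactly one of these main times, $t'$, to mode $1$, so that $B_s=\Lambda_{t'}\beta_{1,s-t'}$. The side times give $\beta_{1,i}=0$ when $D$ does not divide $i$. The main times $s\ge t'$ give $\beta_{1,s-t'}=-2\beta_{1,s-t'+D}$, so the remaining $\beta_{1,i}$ vanish by descending induction. The time $s=t'-D$ gives $\alpha_{1,D}=0$. Only $\gamma_1$ is left, and the loop of slope $1$ above has offset $S\gamma_1$. This proves the claim.

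Choose finitely many forms of $\Gamma$ with trivial common kernel in $\mathcal N$, the first being the offset of that loop. Replacing each form $g$ by $g-g(\dg)g^\circ$ gives $g_1,\dots,g_q$.
\end{proof}

It remains to execute the instruction $\phi$. Take a simple loop and replace one interior main value by $0$. When $\g\delta=\eta\dg$, the main step that follows this value multiplies the error by $a_j$, where $j$ is the mode selected by the model. The parts before and after this step act by affine maps, which can be undone with the loops of Proposition~\ref{prop:loops}(b). We obtain a fixed segment, which we call a \emph{fold} and treat as a simple loop. To first order, the model selects its mode with $z_{t-D}$ equal to the incoming register, and multiplies the register by $a_j$. The result is $\phi$ if the mode agrees with the sign of the register, as it does for \eqref{eq:good}. In this way, every program becomes a loop of proportional length, acting on the register in units of $\eta$.

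\subsection{Making the result visible}
\label{sec:tests}

Let $K$ be a large even integer. A \emph{test} has three parts:
\begin{itemize}
\item a \emph{rest} of $4K$ periods with $r_t=3$;
\item a loop, possibly empty;
\item a \emph{hold} of $2K$ periods, with main values $-1$ and side values $3$.
\end{itemize}
A test is always followed by another rest. We index the main times of the hold by $(0),(1),\dots$. At these times the reference model iterates $\psi(z)=\phi(z)-3$, which has the unstable fixed point $-1$ and the stable cycle $\{2,-5/2\}$.

The output data $y_t$ equal $r_t$, except at the main times of a hold and of the following rest. There, they follow the reference model started from $y_{(0)}=-1+\frac34 2^{-K}$. Thus,
$$
 y_{(k)}=-1+\tfrac34(-2)^k2^{-K}\quad\text{for }k\le K .
$$
After that, $y_{(k)}$ is $2$ for even $k$ and $-5/2$ for odd $k$, and it returns geometrically to $3$ during the rest.

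Until the last $m$ steps of the hold, the first-order dynamics are $e_{(k+1)}=-2e_{(k)}+3\mu_0(\g\delta)$ for a fixed linear form $\mu_0$. Put $\chi_k=e_{(k)}-\mu_0(\g\delta)$. During a rest, the first-order dynamics have an equilibrium that is linear in $\g\delta$. Start the loop at this equilibrium, and let $Q$ be the first-order change of the register over the loop, using at each fold the mode selected by the model. To first order,
$$
 \chi_0=\mu(\g\delta)+Q/4,
$$
where the linear form $\mu$ does not depend on the loop. This form includes the effect of the inputs of the hold on the last regressors of the loop. For $\g\delta=\dg$ and $Q=0$, the equilibrium is $1$, $e_{(0)}=1$ and $\mu_0=2/3$. Hence $\mu(\dg)=1/3$.

\begin{proposition}\label{prop:test}
There is a constant $C$ such that the following holds when $K$ is large and $\Delta=\max(\|\g\delta\|,2^{-K})$ is small. Consider a test whose loop has a length $\nu$ with $C^{\nu+1}\Delta\le1$, and a bounded number of side values different from $3$.
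\begin{itemize}
\item[(a)] If a regular model has a total squared error of at most $K/200$ on the test, then
\begin{equation}\label{eq:chi}
 \chi_0=\mu(\g\delta)+Q/4+O(C^\nu\Delta^2)
\end{equation}
and $|\chi_0|\le\max(2^{-3K/4},C\Delta^2)$. If also $C\Delta^2\le2^{-5K/4}$, then $\chi_0\ge2^{-5K/4}$.
\item[(b)] The model \eqref{eq:good} with $\eta=\frac94 2^{-K}$ and $|\xi|\le\eta$, started from a bounded state, satisfies \eqref{eq:chi}. If $\chi_0=\frac34 2^{-K}(1+O(\epsilon))$ for a small $\epsilon\ge K2^{-K}$, then $|z_t-y_t|=O(\epsilon)$ during the hold and the following rest, however long the hold is.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a), some period in the second quarter of the rest has all its errors below $1/2$. In case (b), this follows from contraction. From then on, the rest is spent in mode $1$. By \eqref{eq:error}, the errors are $O(\Delta)$ after $K$ more periods, and the register ends the rest within $O(\Delta^2)$ of the equilibrium. By induction on \eqref{eq:error}, the errors during the loop are $O(C^\nu\Delta)$, and the register stays within $O(C^\nu\Delta^2)$ of its first-order value. This proves \eqref{eq:chi}. For a suitable $C$, we also have $|\chi_0|\le0.1$. Side errors contract at all but a bounded number of steps, so they remain $O(\Delta)$ as long as the main outputs remain in $[-4,4]$.

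Consider the intervals
$$
 I^-=[-3.2,-1.3],\qquad I^0=(-1.3,-0.7),\qquad I^+=[-0.7,4].
$$
On their union, regularity gives $|z_{(k+1)}-\psi(z_{(k)})|\le\frac94\cdot\frac1{32}+O(\Delta)\le0.1$. We have $\psi(I^+)=[-3,-1.6]$, $\psi(I^-)=[-0.4,3.4]$ and $\psi(I^0)=(-1.6,-0.4)$. Hence the output stays in the union, and once it has left $I^0$ it alternates between $I^+$ and $I^-$. While it is in $I^0$, and before the last $m$ steps,
\begin{equation}\label{eq:ramp}
 \chi_{k+1}=-2\chi_k+O(\Delta|\chi_k|+\Delta^2).
\end{equation}
In particular, $\chi_{k+1}/\chi_k\in[-2.1,-1.9]$ when $|\chi_k|\ge C\Delta^2$.

(a) Suppose that $|\chi_0|>\max(2^{-3K/4},C\Delta^2)$. Since $1.9^{0.9}>2^{3/4}$, the output leaves $I^0$ by step $0.9K$. It then differs from $y_{(k)}$ by at least $0.29$ for $0.9K\le k\le K-7$, which costs more than $K/200$.

Now let $C\Delta^2\le2^{-5K/4}$. If $|\chi_0|<2^{-5K/4}$, then \eqref{eq:ramp} and $2.1^{1.1}<2^{5/4}$ keep the output in $I^0$ until step $1.1K$. If $\chi_0\le-2^{-5K/4}$, the alternation of signs keeps it outside $I^+$ at even steps. In both cases, $z_{(k)}\le-0.7$ while $y_{(k)}=2$ for all even $k\in(K,1.1K]$. This also costs more than $K/200$.

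(b) Here $\Delta=O(2^{-K})$, and \eqref{eq:ramp} holds whenever $z_{(k)}<0$. It gives $\chi_k=(-2)^k\chi_0(1+O(K2^{-K}))$ for $k\le K+1$. So the output is within $O(\epsilon)$ of the data until it reaches the cycle. The cycle avoids $0$ and has multiplier $-1/2$, and the rest is contracting. Hence the error remains $O(\epsilon)$.
\end{proof}

\subsection{Excluding distant models}
\label{sec:calib}

In the remainder of Sect.~\ref{sec:NPhard}, the order in which a classifier breaks ties plays no role, so we may relabel the modes.

\begin{proposition}\label{prop:calib}
There is a fixed finite sequence $R$ of rational reference values with the following property. For all $\rho,\epsilon>0$, there is $c>0$ such that, if
\begin{itemize}
\item the signals are bounded by $1/\rho$,
\item disjoint copies of $R$, on which $y_t=r_t$, fill a fraction at least $\rho$ of the data, and
\item some model has $J\le c$,
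\end{itemize}
then some regular model with $\g\delta\in\mathcal N$ and $\|\g\delta\|\le\epsilon$ has $J\le\epsilon$.
\end{proposition}
\begin{proof}
For each piece $j$ of $\Phi$, choose a product grid $G_j$ of rational regressors with $n+1$ values per coordinate. The values of $z_{t-D}$ lie in the interior of piece $j$. They include $1/64$ and $13$ for $j=1$, and $-1/64$ and $-13$ for $j=2$. The values of every other coordinate include $\pm13$. Any regressor can be obtained by choosing $r_{t-D},\dots,r_{t+m}$ in turn. Let $R$ be the concatenation of such segments for all points of all grids.

If the statement fails, there is a sequence of counterexamples with $J\to0$. In each of them, some copy of $R$ has a maximal error that tends to $0$. The graphs of the $n$ submodels are hyperplanes of $\R^{d+1}$. Pass to a subsequence along which their equations, scaled to unit norm, converge.

Restrict the product of the $n$ limit equations to the graph of the $j$th reference submodel. The result is a polynomial of degree at most $n$ that vanishes on $G_j$, so it is zero. Thus one factor vanishes on that graph. After relabeling, the submodels therefore converge to the reference ones. At a point of $G_j$, the $j$th reference submodel differs from all the others. Hence the nearby regressor of the model is eventually classified in mode $j$.

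We now change variables. With the delay operator $q$, write submodel $2$ as $A(q)z=B(q)u+\gamma_2$, where $A\to1+2q^D$ and $B\to q^m$. Put
$$
 \tilde z=\kappa\,(z+E(q)u+\kappa'),\qquad \deg E\le m-D,
$$
with $E=0$ if $m<D$. The new regressor is an invertible affine function of the old one. So $\tilde z$ is the output of a model with the same structure, whose second submodel is
$$
 A\tilde z=\kappa\,[(B+AE)u+\gamma_2+A(1)\kappa'].
$$
Since $A(0)=1$, we can choose $E$ so that $B+AE$ has no term of degree at most $m-D$. Take $\kappa'=-\gamma_2/A(1)$, and choose $\kappa$ to make the coefficient of $q^m$ equal to $1$. The new model has $\g\delta\in\mathcal N$. The change of variables tends to the identity, so $J\to0$ and $\g\delta\to0$ still hold.

Finally, the region of each mode is convex and contains a perturbed copy of its grid. It therefore contains a slightly shrunken copy of the box spanned by that grid. This gives the required modes on $\|\g x_t\|_\infty\le12$ when $|z_{t-D}|\ge1/32$. On any line through this box parallel to the $z_{t-D}$ axis, mode $1$ is used at $z_{t-D}=12$, while each mode $j\ge3$ is used somewhere beyond $20$. By convexity, the modes $j\ge3$ are not used in the box. So the model is eventually regular, a contradiction.
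\end{proof}

\subsection{The reduction}
\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:NPhard}]
Take $P_1,P_2$ from Proposition~\ref{prop:programs}. Let $L$ bound their lengths and exceed a large constant; $o(1)$ terms refer to $L\to\infty$. Define the programs
$$
 F_\pm(s)=1+4^L\big[\phi(s-1\pm4^{-L})-\phi(\pm4^{-L})\big],
$$
$$
 P_i^+(s)=1+P_i(s-1),\qquad P_i^-(s)=1-2P_i(s-1),\qquad i=1,2 .
$$
Let $\ell\ge3L$ bound their lengths, with $\ell=O(L)$, and let $K=C_0\ell$ for an even constant $C_0$. The data consist of initial zeros, $\ell$ copies of $R$, a sequence of tests and a final rest. The loops of the tests are:
\begin{itemize}
\item[(T1)] the empty loop, and the translations by $g_1,\dots,g_q$;
\item[(T2)] the translations by $\pm4^\ell g_1,\dots,\pm4^\ell g_q$;
\item[(T3)] the programs $F_+$ and $F_-$;
\item[(T4)] the translation by $16^\ell g_1$ followed by $P_i^\pm$, for each of the four choices.
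\end{itemize}
There is a constant number of tests, and their loops have length $\nu=O(\ell)$. Choose $C_0$ so large that $C^{\nu+\ell}2^{-K/4}\le4^{-\ell}$ for all constants $C$ that occur below. Then $N=\Theta(\ell)$, and the data are bounded and computable in polynomial time.

We use the same computation in both directions. Suppose that a model covered by Proposition~\ref{prop:test} satisfies
\begin{equation}\label{eq:axis}
 \g\delta=\eta\dg+O(4^{-\ell}\eta),\qquad \eta\ge2^{-5K/4},\qquad \Delta=O(2^{-3K/4}).
\end{equation}
All second-order terms are then $O(4^{-\ell}\eta)$. In units of $\eta$, the register starts each loop at $1+O(4^{-\ell})$. The translation in (T4) adds the number $x=16^\ell g_1(\g\delta)/\eta$, which is the same in all four tests. Each instruction is executed up to $O(4^{-\ell})$, except that a fold uses the mode selected by the model. These errors add up to $O(2^{-\ell})$. If the final value of the register is $s$, then
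\begin{equation}\label{eq:readout}
 \chi_0=\eta\,(3s+1)/12+O(4^{-\ell}\eta).
\end{equation}

\emph{Yes instances.} Take $x$ from Proposition~\ref{prop:programs}(a). Use the model \eqref{eq:good} with zero initial values and
$$
 \eta=\tfrac94 2^{-K},\qquad \xi=16^{-\ell}x\eta/g_1(\db).
$$
It follows the copies of $R$ within $C^\ell\eta\le4^{-\ell}$, and it satisfies \eqref{eq:axis}. Since $g_i(\g\delta)=O(16^{-\ell}\eta)$, $F_\pm(1)=1$ and $P_i^\pm(1+x)=1$, every test ends with $s=1+O(2^{-\ell})$. Thus $\chi_0=\frac34 2^{-K}(1+O(2^{-\ell}))$. By Proposition~\ref{prop:test}(b), all output errors are $O(2^{-\ell})$, and $J\le2^{-cN}$ for a constant $c>0$.

\emph{A good model implies a yes instance.} Suppose that $J\le c$ for a small enough constant $c$. By Proposition~\ref{prop:calib}, we may assume that the model is regular, that $\g\delta\in\mathcal N$, that $\Delta$ is below any prescribed constant, and that the total squared error is at most $K/200$.

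The loops (T1) have bounded length. By Proposition~\ref{prop:test}(a), $\mu(\g\delta)$ and all $g_i(\g\delta)$ are $O(2^{-3K/4}+\Delta^2)$. These forms have a trivial common kernel in $\mathcal N$. Hence $\Delta=O(2^{-3K/4}+\Delta^2)$, and so $\Delta=O(2^{-3K/4})$.

Proposition~\ref{prop:test}(a) now applies to all tests and gives $\chi_0\ge2^{-5K/4}$ in each. The empty loop shows that $\eta:=3\mu(\g\delta)\ge2^{-5K/4}$. The tests (T2) give $|g_i(\g\delta)|\le2\cdot4^{-\ell}\eta$. The vector $\g\delta-\eta\dg$ belongs to $\mathcal N$ and is annihilated by $\mu$, so \eqref{eq:axis} holds. By \eqref{eq:readout}, every test then ends with
\begin{equation}\label{eq:pass}
 s\ge-1/3-o(1).
\end{equation}

We next control the folds. On the box, the choice between modes $1$ and $2$ is made by comparing $z_{t-D}$ with an affine function $\tau$ of the other coordinates. By regularity, $|\tau|\le1/32$ on the box, so $\tau$ is $1$-Lipschitz. The input coordinates are the same at all folds. The side outputs equal $3+\eta+O(4^{-\ell}\eta)$, by \eqref{eq:error} and \eqref{eq:axis}, because the loops (T3) and (T4) are simple. Hence the threshold, in units of $\eta$, is $\tau_0+O(4^{-\ell})$ for a single number $\tau_0$.

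In (T3), the fold is applied to $\pm4^{-L}+O(2^{-\ell})$. Selecting the wrong mode would give $s=1-9/4+o(1)$, contrary to \eqref{eq:pass}. Therefore $|\tau_0|\le4^{-L}+O(2^{-\ell})$, and every fold computes $\phi$ with an error of at most $5\cdot4^{-L}$.

In (T4), the errors of the folds add up to $O(2^L4^{-L})=o(1)$. So \eqref{eq:pass} gives
$$
 1+P_i(x)\ge-1/3-o(1),\qquad 1-2P_i(x)\ge-1/3-o(1),\qquad i=1,2 .
$$
Thus $|P_i(x)|\le2$, and Proposition~\ref{prop:programs}(b) shows that the answer is yes.

\emph{Integer signals.} Replace $y_{(k)}$ by $-1$ for $k\le K$, and replace the outputs in the rests by $3$. The changes are geometric sequences of total Euclidean norm $O(1)$, so $\sqrt{J^*}$ changes by $O(N^{-1/2})$. The signals now take values in a fixed finite set of rationals. Multiplying them by a common denominator multiplies $J^*$ by a constant.
\end{proof}

The proof applies to every model set that contains the models \eqref{eq:good} and is contained in the full structure. In particular, it covers continuous PWA models. It also covers the single recurrent neuron $z_t=a\phi(z_{t-1})+u_t+\xi$, which has only two parameters.

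\section{Hardness of prediction}
\label{sec:predict}

Theorem~\ref{thm:NPhard} concerns one criterion and arbitrary data. We now consider data generated by a known family of systems, and allow any method of prediction. We use the fact that one-way functions imply pseudorandom functions \cite{GGM86,HILL99}. These are functions $f_{\g\kappa}:\{0,1\}^k\to\{0,1\}$, computable in polynomial time from a key $\g\kappa\in\{0,1\}^k$, with the following property: for a uniform key, no probabilistic polynomial-time algorithm with oracle access distinguishes $f_{\g\kappa}$ from a random function, except with negligible advantage.

The experiment is specified by a rational gain $a_k$, a set $\Xi_k$ of $2^k$ rational biases, and a distribution of input blocks of a common length. The bias $\xi$ is drawn uniformly from $\Xi_k$, and the system
\begin{equation}\label{eq:system}
 z_t=a_k\phi(z_{t-1})+u_t+\xi,\qquad z_0=3,
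\end{equation}
is driven by $M+1$ independent blocks, where $M\ge1$ is polynomial in $k$. The outputs of the first $M$ blocks are measured, to polynomially many bits, with white Gaussian noise of rational standard deviation $\sigma\in[2^{-k},1]$. A predictor receives these measurements and the whole input. Its \emph{risk} is its expected mean squared error in predicting $z_t$ over the last block.

\begin{theorem}\label{thm:predict}
If one-way functions exist, there is such an experiment, samplable in time polynomial in $k$, with $a_k\to1$ and inputs in a fixed finite set, for which the following hold as $k\to\infty$.
\begin{itemize}
\item[(a)] Minimizing the output error over $\Xi_k$ and simulating the resulting model has risk $O(k/M)$.
\item[(b)] Every probabilistic polynomial-time predictor has risk at least $81/16-o(1)$, whereas the constant prediction $-1/4$ has risk $81/16+o(1)$.
\end{itemize}
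\end{theorem}

The proof relies on the fact that programs can evaluate arbitrary circuits.

\begin{proposition}\label{prop:circuit}
Given a Boolean circuit with $k$ inputs, one can compute in polynomial time a program $P$ with the following property. For every $\g\kappa\in\{0,1\}^k$, its value at $x_{\g\kappa}=\sum_i\kappa_i16^{-i}$ is within $2^{-3k}$ of $1$ if the circuit outputs $0$ on $\g\kappa$, and within $2^{-3k}$ of $-1$ otherwise.
\end{proposition}
\begin{proof}
For $r>0$, let $G_{g,r}(s)=-2\phi(\phi(s-g)-2r)+g-r$. Direct substitution gives
$$
 G_{g,r}(s)=s\ \text{ if } s\le g-r,\qquad G_{g,r}(s)=s-9r\ \text{ if } g\le s\le g+8r .
$$
Assume that the circuit consists of NOR gates with two input wires. Number its nodes $1,\dots,p$ in topological order, inputs first. Add a gate $p+1$ whose two wires both come from the output node.

The register will be $s=\sum_jn_j16^{-j}$ with digits $n_j\in\{0,1,2\}$. An initial translation sets $n_j=1+\kappa_j$ for the inputs and $n_j=2$ for the gates. We process the nodes in order and maintain two properties. The digits of the processed nodes are zero. The digit of any other gate is $2$ minus the number of its wires that come from processed nodes of value $1$.

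When node $j$ is reached, its value is therefore $1$ if and only if $n_j=2$. With $b=16^{-j}$, we have $n_jb\le s\le(n_j+2/15)b$. Apply $G_{2b,r}$ with
$$
 9r=b+\sum_{\text{wires }j\to i}16^{-i}\in[b,17b/15].
$$
This leaves $s$ unchanged if $n_j\le1$. If $n_j=2$, it lowers $n_j$ to $1$ and updates the digits of the successors of $j$. Then $G_{b,b/9}$ sets $n_j$ to $0$.

After node $p$, the number $16^{p+1}s-1$ is the required sign. The computation uses $O(p)$ multiplications by $-2$, applications of $\phi$ and translations. Rounding the translations to $O(p+k)$ bits gives a program with the stated accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
For $\g\rho\in\{0,1\}^k$, let $P_{\g\rho}$ be the program of a polynomial-size circuit for $\g\kappa\mapsto f_{\g\kappa}(\g\rho)$. Let $L$ bound the lengths of the programs $s\mapsto P_{\g\rho}(s-1)$. With the notation of Sect.~\ref{sec:NPhard} for $D=1$, $m=0$, $n=2$, set
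$$
 \ell=L+3k,\qquad K=C_0\ell,\qquad \eta=\tfrac94 2^{-K},\qquad a_k=1+\eta,\qquad
 \xi_{\g\kappa}=16^{-\ell}x_{\g\kappa}\eta/g_1(\db),
$$
and let $\Xi_k$ be the set of the $\xi_{\g\kappa}$.

To generate a block, draw $\g\rho$ uniformly. The block consists of a rest, the translation by $16^\ell g_1$, the program $s\mapsto P_{\g\rho}(s-1)$, a hold of $K^2$ steps and another rest. The first rest is extended so that all blocks have the same length $K^2+O(K)$.

As in Sect.~\ref{sec:reduction}, the register ends at $\pm1+O(2^{-3k})$. By \eqref{eq:readout}, $\chi_0$ equals $\eta/3$ or $-\eta/6$, up to a relative error $O(2^{-3k})$. The second case is the first one delayed by one step. By Proposition~\ref{prop:test}(b), the output on the block is within $O(2^{-3k})$ of an ideal trajectory that can be computed from $\g\rho$ and the bit $f_{\g\kappa}(\g\rho)$. On all but $O(K)$ steps, the two ideal trajectories alternate between $2$ and $-5/2$ in opposite phases.

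(b) The constant $-1/4$ is at distance $9/4$ from both values, which gives its risk. For any other predictor, clip the predictions to $[-12,12]$; this does not increase the risk. Replacing the true outputs by the ideal ones changes the law of the measurements by $O(\sqrt M K2^{-3k}/\sigma)=o(1)$ in total variation. The modified experiment, including its bounded loss, can be simulated with oracle access to $f_{\g\kappa}$. Replacing $f_{\g\kappa}$ by a random function therefore changes the expected loss by $o(1)$. The bit of the last block is then uniform and independent of the predictor's data, unless its $\g\rho$ has already occurred, which has probability at most $M2^{-k}$. Hence the risk is at least $81/16-o(1)$.

(a) If a key gives a wrong bit on some training block, its trajectory is at squared distance at least $K^2$ from the true one. It fits the measurements as well as the true key with probability $\exp(-\Omega(K^2))$. By a union bound, the minimizer reproduces all $M$ bits, except with exponentially small probability. A key that is wrong on a fraction $\epsilon$ of the $\g\rho$ reproduces them with probability at most $e^{-\epsilon M}$. A second union bound shows that the minimizer is wrong on the last block with probability $O(k/M)$. Since all outputs are bounded, the claim follows.
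\end{proof}

\section{Polynomial complexity for stable models and dithered inputs}
\label{sec:exact}

We now restrict Problem~\ref{pb:OE} to a fixed semialgebraic set $\Theta$ of models, defined over the rationals. Its classifiers may range over all of $\H$, and its models need not be continuous.

\begin{assumption}[Stability under arbitrary switching]\label{ass:stable}
The submodel parameters and initial values of the models in $\Theta$ lie in a compact set $W$. There are constants $C$ and $\kappa$ such that, at every point of $W$, every product of $k$ companion matrices of the submodels has norm at most $Ck^\kappa$.
\end{assumption}

\begin{assumption}[Reachability]\label{ass:reach}
There is an integer $k_0$ such that, at every point of $W$ and along every prescribed sequence of modes, the affine map $(u_{t-k_0+1},\dots,u_t)\mapsto\g x_t$ is onto $\R^d$.
\end{assumption}

\begin{assumption}[Dither]\label{ass:dither}
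The inputs are multiples of $2^{-b}$ in $[-1,1]$. Given the past inputs, each value of $u_t$ has probability at most $\varphi2^{-b}$, where $\varphi\ge1$ and $2^b\ge\varphi^{k_0}N$.
\end{assumption}

Assumption~\ref{ass:stable} holds, for instance, when the submodels have a common Lyapunov norm. For $n_u=0$, Assumption~\ref{ass:reach} holds as soon as all input gains are nonzero. Assumption~\ref{ass:dither} holds when a uniform perturbation of width about $1/\varphi$ is added to any input, in open or closed loop. Nothing is assumed about the outputs.

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{ass:stable}--\ref{ass:dither}, Problem~\ref{pb:OE} over $\Theta$ is solved exactly in expected time polynomial in $N$, $\varphi$ and the maximal bit size of the data.
\end{theorem}

The proof combines an exact algorithm (Proposition~\ref{prop:algo}) with a bound on the number of mode sequences that it examines (Proposition~\ref{prop:count}).

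\subsection{Enumerating the mode sequences}
\label{sec:enum}

The labelings of a fixed set of points, enumerated in \cite{Lauer15}, are replaced by the following objects.

\begin{definition}[Projection onto an input]
The set $\Theta_t(\g u)$ consists of the mode sequences $(h(\g x_1),\dots,h(\g x_t))$ produced by the models of $\Theta$ under the input $\g u$.
\end{definition}

\begin{algorithm}[ht]
\caption{Exact solution to Problem~\ref{pb:OE} over $\Theta$}\label{alg:exact}
\begin{algorithmic}
\STATE Let $S_0$ contain only the empty sequence.
\FOR{$t=1,\dots,N$}
\STATE Let $S_t$ be the set of sequences $(\g q,j)$, with $\g q\in S_{t-1}$ and $1\le j\le n$, that some model of $\Theta$ produces.
\ENDFOR
\STATE For each $\g q\in S_N$, compute the infimum of $J$ over the models that produce $\g q$, and a minimizer if there is one.
\RETURN the smallest infimum, and a model that attains it if there is one.
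\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algo}
Without any of the three assumptions, Algorithm~\ref{alg:exact} is exact. Its running time is $|\Theta_N(\g u)|$ times a polynomial in the size of the data.
\end{proposition}
\begin{proof}
By induction, $S_t=\Theta_t(\g u)$, and the size of this set is nondecreasing in $t$. Along a prescribed mode sequence, each $z_t$ is a polynomial of degree $O(N)$ in a fixed number of parameters, with coefficients of polynomial bit size. The models that produce the sequence are described by $O(N)$ polynomial inequalities, and $J$ is a polynomial on this set. For a fixed number of variables, quantifier elimination and the computation of a point in a semialgebraic set take time polynomial in the number, the degree and the bit size of the polynomials \cite{Basu06}. This covers every step of the algorithm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
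Let $\Theta$ be the set of all models. If $n=1$, there is one mode sequence. If $n_y=0$, the regressors do not depend on the model, and we are in the setting of \cite{Lauer15}. A labeling is then determined by $n(n-1)/2$ binary linear classifications of $N$ fixed points, each with $O(N^{d+1})$ possibilities \cite{Vapnik98}. In both cases, Proposition~\ref{prop:algo} gives a polynomial algorithm. In general, a mode sequence is a certificate for the decision form, and it can be checked in polynomial time as above. Strong NP-hardness follows from the integer version of Theorem~\ref{thm:NPhard}.
\end{proof}

\subsection{Counting the mode sequences}

\begin{proposition}\label{prop:count}
Under Assumptions~\ref{ass:stable}--\ref{ass:dither}, the expectation of $|\Theta_N(\g u)|$ is polynomial in $N$ and $\varphi$. If the matrix products in Assumption~\ref{ass:stable} decay at a uniform exponential rate, it is $O((\varphi^{k_0}N)^p)$ with $p=n(d+1)+n_y+dn(n-1)/2$.
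\end{proposition}
\begin{proof}
Prescribe a mode sequence. By Assumption~\ref{ass:stable}, $\|\g x_t\|$ is bounded by a polynomial in $N$. The difference between the trajectories of two points of $W$ obeys the recursion of the first point, driven by the parameter difference times the regressor of the second. So the Lipschitz constant of $\g x_t$ on $W$ is also polynomial in $N$. Let $X\ge1$ bound both quantities. Under exponential decay, $X=O(1)$.

A classifier is determined by the signs of the $n(n-1)/2$ affine forms $\g h_i-\g h_j$, $i<j$. Scale each form to unit norm, replacing a zero form by the constant $1$. The models are then represented in the product of $W$ and $n(n-1)/2$ spheres of dimension $d$. Cover this product by $O(\epsilon^{-p})$ sets of diameter $\epsilon$. Fix one of these sets and a base point in it. Let $Z_t$ be the number of mode sequences of length $t$ produced by the models in this set.

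For a prescribed sequence $\g q$ of length $t-1$, the value of each form at $\g x_t$ varies by $O(X\epsilon)$ over the set. Hence $\g q$ can have more than one extension only if some form $\g g$ satisfies, at the base point,
\begin{equation}\label{eq:critical}
 |\g g^T\overline{\g x}_t|\le CX\epsilon .
\end{equation}
Take $\epsilon$ so that $CX\epsilon<1/2$. If the linear part of $\g g$ has norm at most $1/(4X)$, its constant term exceeds $3/4$ in absolute value, and \eqref{eq:critical} is impossible. Otherwise, Assumption~\ref{ass:reach} and compactness show that $\g g^T\overline{\g x}_t$ is an affine function of the last $k_0$ inputs with a gradient of norm $\Omega(1/X)$.

Let $t>k_0$ and condition on $u_1,\dots,u_{t-k_0}$. This determines the $Z_{t-k_0}$ possible prefixes of $\g q$, each of which has $n^{k_0-1}$ continuations. Each value of the last $k_0$ inputs has conditional probability at most $(\varphi2^{-b})^{k_0}$. For a fixed continuation, counting the grid points in the slab \eqref{eq:critical} bounds its probability by $O(\varphi^{k_0}(X^2\epsilon+2^{-b}))$. This is $O(1/N)$ when $\epsilon$ is a small constant times $1/(\varphi^{k_0}X^2N)$. Therefore,
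$$
 \mathbb EZ_t\le\mathbb EZ_{t-1}+\frac CN\,\mathbb EZ_{t-k_0}\le\Big(1+\frac CN\Big)\mathbb EZ_{t-1}.
$$
Since $Z_{k_0}\le n^{k_0}$, we get $\mathbb EZ_N=O(1)$. Summing over the cover gives $O((\varphi^{k_0}X^2N)^p)$.
\end{proof}

Theorem~\ref{thm:exact} follows from Propositions~\ref{prop:algo} and~\ref{prop:count}.

\subsection{The dither is needed}

\begin{proposition}\label{prop:nodither}
Let $\Theta$ consist of the models $z_t=\max(c_1z_{t-1},c_2z_{t-1})+u_t$ with $z_0=3$, $|c_1-1/16|\le1/32$ and $|c_2+1/2|\le1/32$. These models are contractions and satisfy Assumptions~\ref{ass:stable}--\ref{ass:reach}. For arbitrary inputs in $[-1,1]$, it is coNP-hard to decide whether $(c_1,c_2)=(1/16,-1/2)$ is a global minimizer of $J$, and also whether it is a local one.
\end{proposition}
\begin{proof}
Multiplying the signals at time $t$ by $4^t$ turns these models into perturbations of the reference model, with slopes $a_1+\alpha_1$ and $a_2+\alpha_2$. Changing one value of a loop from $1$ to $3$, or from $-1$ to $-3$, yields translations by $\alpha_1$ and by $\alpha_2$. All offsets are dyadic combinations of $\alpha_1$ and $\alpha_2$, so they can be canceled. Hence programs run exactly to first order, with unit $\alpha_1$.

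Take $P_1,P_2$ from Proposition~\ref{prop:programs}, of length at most $L$. Starting from $r_0=3$ and $e_0=0$, perform five operations on the register: add $\alpha_1$, add $\alpha_2-\alpha_1$, run $\phi\circ P_1$, add $\alpha_2$, and run $\phi\circ P_2$. Let $e',e'',e'''$ be the register after the first, third and fifth operations, and write
$$
 F=e'-2^{L+2}e''-4e'''=\textstyle\sum_tf_te_t .
$$
The first-order value $F_1$ of $F$ is positively homogeneous in $\g\alpha=(\alpha_1,\alpha_2)$. By \eqref{eq:error}, $|F-F_1|\le C^N\|\g\alpha\|^2$ for exponentially small $\g\alpha$. For the other $\g\alpha$, this bound is trivial after increasing $C$.

If $\alpha_1\le0$, then $F_1\le0$ because $\phi\ge0$. If $\alpha_1>0$ and $x=\alpha_2/\alpha_1$, then
$$
 F_1/\alpha_1=1-2^{L+2}\phi(P_1(x))-4\phi\big(P_2(x+\phi(P_1(x)))\big).
$$
On a yes instance, this equals $1$ for some $x$. Conversely, if it is positive, then $\phi(s)\ge|s|/4$ and the Lipschitz bound on $P_2$ give $|P_1(x)|,|P_2(x)|\le2$. So $F_1$ takes a positive value exactly on yes instances.

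Use the data $u_t=4^{-t}v_t$ and $y_t=4^{-t}r_t+\epsilon4^tf_t$. Then
$$
 N\big(J(\g\alpha)-J(\g0)\big)=\textstyle\sum_t16^{-t}e_t^2-2\epsilon F .
$$
The sum is at least $C^{-N}\|\g\alpha\|^2$. This is clear if some $|e_t|\ge1/2$. Otherwise, it follows from $\alpha_jz_{t-1}=e_t-a_je_{t-1}$ at a step in mode $j$ with $r_{t-1}\ne0$. Take $\epsilon=C^{-2N}/2$. On a no instance, $\g\alpha=\g0$ is a global minimizer. On a yes instance, $J$ decreases to first order along a ray, so $\g\alpha=\g0$ is not even a local minimizer.
\end{proof}

\section{Conclusions}

For PWA models, the place where the noise enters decides whether identification is tractable in fixed dimension. The ARX problem is polynomial, while the output-error problem is NP-hard to approximate for every structure that combines switching with output feedback. Under the existence of one-way functions, even a stable first-order system with one unknown parameter can defeat every efficient predictor. Stability under arbitrary switching and a dithered reachable input restore exact optimization in expected polynomial time.

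The lower bounds use specially designed inputs and exact arithmetic in the simulation, and they do not apply to systems with appreciable process noise. We do not know whether Assumption~\ref{ass:stable} can be removed from Theorem~\ref{thm:exact}, for instance under a white input. The exponent in that theorem is also too large for direct use, and reducing it is a natural next step.

\end{document}
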